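# How Long to Play the Wrong Model? Exact Logarithmic Regret for Time-Increasing Bandits with a Dominant Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Online model selection must compare models that improve while they are being compared. Xia et al. (WWW 2024) model each reward curve as linear and then constant. They state a regret bound of order $\ln T/\Delta^2$ that does not depend on when the curves converge. We determine how far such a bound can be improved when one of $K$ arms leads by a gap $\Delta$ at every equal number of pulls. The noise is Gaussian with variance $\sigma^2$, and $K$, $\Delta$ and $\sigma$ are fixed.

Among policies whose worst-case regret is $T^{o(1)}$ for every gap, the optimal worst-case leading term is $4\sigma^2(K-1)\ln T/\Delta^2$. We also find the optimal number of pulls of each arm when the convergence time is of smaller or larger order than $\ln T$, under mild conditions on the best curve. For two quickly converging arms, the Lai–Robbins constant $2$ becomes $4$, or $3.6736\ldots$ if the curves are known to be continuous. If the best curve rises linearly over $T^\gamma$ pulls, the constant falls to $2$ for small $\gamma>0$ and climbs back as $\gamma$ grows. An algorithm that knows neither the gap nor the convergence time matches these lower bounds up to a factor arbitrarily close to one. Standard optimistic indices have polynomial worst-case regret in the same setting.

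## 1 Introduction

A service that finetunes a language model whenever it deploys it faces a rested bandit problem: the quality of each candidate depends on how often it has been chosen. Xia et al. [17] describe this quality by a line that ends in a plateau $c_i$. For their algorithm TI-UCB they state a regret bound with leading term $4096\sum_i c_i\ln T/\Delta_{\min}^2$. The bound is attractive because the converging points do not appear in it.

For example, suppose that one model is better than another after any equal amount of finetuning. For stationary rewards, Lai and Robbins [13] show that the worse model must be tried about $2\sigma^2\ln T/\Delta^2$ times. With learning curves, a model may look better only because it has been trained more. Moreover, its early rewards can never be sampled again, so playing it for a long time need not reveal how good it was at the start.

We compute the exact price of this ambiguity. The table gives the optimal number of pulls of the worse of two arms, in units of $\sigma^2\ln T/\Delta_2^2$. Here $\nu$ is the time scale of convergence and $\kappa_0=3.6736\ldots$

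| Known shape of the curves | $\nu=o(\ln T)$ | $\nu=T^{\gamma+o(1)}$, $\nu/\ln T\to\infty$ |
|---|---|---|
| Linear, then a plateau, jump allowed | $4$ | $\max\{2,\ 4\min\{1,2\gamma/3\}\}$ |
| Linear, then a plateau, continuous | $\kappa_0$ | $\max\{2,\ \kappa_0\min\{1,2\gamma/3\}\}$ |
| Nondecreasing | $4$ | $4$ |
| Nondecreasing and concave | $\kappa_0$ | $\kappa_0$ |

The gap $\Delta_2$ is between the plateaus in the first regime and between the initial levels in the second. The best plateau is assumed to be below the maximal mean reward. The two entries that depend on $\gamma$ assume that the best curve has a positive initial slope.

Our contributions are as follows.

- We prove these lower bounds, and their extensions to any fixed number of arms, for every policy with worst-case regret $T^{o(1)}$ at each fixed gap (Theorem 1).
- We give an algorithm, Convergence-Aware Racing (CA-Race), that matches them up to a factor arbitrarily close to one.
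- We show that the optimal worst-case leading term for such policies, on the curves of [17], is $4\sigma^2(K-1)\ln T/\Delta^2$ (Theorem 2).
- We show that optimistic indices of width $O(\sqrt{\ln T/n})$ cannot give such a guarantee (Proposition 3). This includes TI-UCB under the conditions stated in Section 5.

## 2 Related Work

Our work is related to two lines of research.

### 2.1 Online Model Selection

Heidari et al. [10] introduced bandits whose arms improve with use. Cella et al. [3] and Metelli et al. [16] studied noisy versions for model selection. Without a gap, Fiandri et al. [5] show that linear regret is unavoidable even for linear-then-constant curves. Amichay and Mansour [2] obtain the rate $\tilde\Theta(T^{4/5}K^{3/5})$ for purely linear curves. Both papers exploit the fact that a slope $a$ takes about $a^{-2/3}$ pulls to detect, and so do we. Li [15] studies competitive ratios for concave curves.

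The closest logarithmic bounds, besides [17], are those of Fiandri et al. [6] for Thompson sampling. They contain a term that can be exponential in the time the best arm needs to pull ahead, unless forced exploration is tuned to that time. To our knowledge, exact constants for guarantees that are uniform in the convergence time were not known.

### 2.2 Non-Stationary Bandits and Exact Constants

Racing compares arms at equal sample sizes [4, 11]. Allesiardo et al. [1] use it to obtain logarithmic regret for drifting rewards with a fixed best arm, and the order of our upper bound follows from this familiar idea. For two stationary arms, Garivier et al. [7] show that the best explore-then-commit constant is $4$, whereas fully sequential policies attain $2$. Our lower bounds apply to fully sequential policies.

We use the change of measure of [13, 9] and a plan-and-fall-back design as in [14]. Linear tests obtained from closest alternatives are standard in convex testing [8]. The sign-change argument in Appendix A.1 is the cut criterion of Karlin and Novikoff [12].

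## 3 Problem Formulation

### 3.1 Time-Increasing Bandits

Fix $K\ge2$ and $\sigma>0$. Write $L=\ln T$; all limits are as $T\to\infty$. An arm $i$ that has already been pulled $s$ times yields the reward $X_i(s)\sim\mathcal N(\mu_i(s),\sigma^2)$, independently over $i$ and $s\ge0$. Let $N_i(t)$ be its number of pulls in the first $t$ rounds, and let $N_i=N_i(T)$.

Each curve $\mu_i:[0,\infty)\to[0,1]$ is nondecreasing and belongs to a known class $\mathcal F$, which is one of the following.

- $\mathcal A$: curves that are affine on $[0,\tau)$ and constant on $[\tau,\infty)$, for some finite converging point $\tau$. This is the model of [17], in which the change may be abrupt.
- $\mathcal H$: the continuous curves in $\mathcal A$.
- $\mathcal M$: all nondecreasing curves.
- $\mathcal C$: all concave nondecreasing curves.

A policy may be randomized and may know $K$, $T$, $\sigma$ and $\mathcal F$.

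Let $\mathcal F_\Delta$ be the set of instances in which one curve exceeds all others by at least $\Delta$ everywhere. The other curves may cross each other. Unless stated otherwise, the best arm is labeled $1$. The regret is $R_T=\mathbb E[\mathrm{Reg}]$, where

$$\mathrm{Reg}=\sum_{s<T}\mu_1(s)-\sum_i\sum_{s<N_i}\mu_i(s).$$

Replacing every $\mu_i$ by $\mu_1$ and using monotonicity gives the left inequality in

$$\Delta\,(T-N_1)\le \mathrm{Reg}\le T-N_1. \tag{1}$$

Thus playing arm 1 throughout is optimal. It is also the greedy benchmark of [17].

### 3.2 Gap-Consistent Policies

A policy is **gap-consistent** on $\mathcal F$ if $\sup_{\mu\in\mathcal F_\Delta}R_T\le T^{o(1)}$ for every fixed $\Delta>0$.

On $\mathcal F_\Delta$, the quantity $\Delta_{\min}$ of [17] is at least $\Delta$, whether it is measured at equal pull counts or along the optimal action sequence. Hence any policy satisfying the bound of [17, Theorem 1], with a detection window of length $T^{o(1)}$, is gap-consistent.

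### 3.3 Convergence Regimes

Fix $f\in\mathcal F_\Delta$ with $c_1:=f_1(\infty)<1$. Let $\mu_i(s)=f_i(s/\nu)$, where $\nu$ may depend on $T$. We define levels $b_i$ and an exponent $\theta$ in two regimes.

**Fast convergence.** Here $\nu=o(L)$, which includes fixed instances. Put $b_i=f_i(\infty)$ and $\theta=1$.

**Slow convergence.** Here $\nu/L\to\infty$ and $\ln\nu/L\to\gamma\in[0,\infty]$. Put $b_i=f_i(0+)$. For $\mathcal M$ and $\mathcal C$, put $\theta=1$. For $\mathcal A$ and $\mathcal H$, assume that $f_1$ has a positive initial slope and put $\theta=\min\{1,2\gamma/3\}$.

Write $\Delta_i=b_1-b_i$. In both regimes, for fixed $0<x<y$,

$$\sup_{xL\le s\le yL}|\mu_i(s)-b_i|\to0. \tag{2}$$

## 4 Proposed Method

Section 4.1 presents CA-Race, and Section 4.2 states the matching bounds.

### 4.1 CA-Race Algorithm

The algorithm guesses a leader from a short pilot. It then verifies the guess at increasing confidence levels and falls back on a race if a verification fails. It stores all rewards, so *reading* $X_i(s)$ costs a pull only if that reward has not yet been seen. It halts after $T$ pulls.

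> **Algorithm 1: CA-Race**
>
> **Input:** $K,T,\sigma,\mathcal F$, and $\varepsilon$ with $1/\varepsilon\in\mathbb N$.
>
> 1. Read the first $p=\lceil\varepsilon\sigma^2L\rceil$ rewards of every arm. Let $\hat b_i$ be their means, $\ell=\arg\max_i\hat b_i$, and $\hat\Delta_i=\hat b_\ell-\hat b_i$. If $\hat\Delta_i<1/L$ for some $i\ne\ell$, go to Line 6.
> 2. For epochs $k=1,\dots,1/\varepsilon$, run Lines 3–5.
> 3. If test (4) fails for some $i\ne\ell$, go to Line 6.
> 4. Pull $\ell$ until it has at least $T^{k\varepsilon}$ pulls.
> 5. If $\mathcal F\in\{\mathcal A,\mathcal H\}$ and tests (5) and (6) both hold for some power of two $h$ with $p+4h<T^{k\varepsilon}$, commit to $\ell$ forever.
> 6. **Race.** Make all arms active. For $n=1,2,\dots$, read the first $n$ rewards of each active arm. Deactivate $i$ if some active $j$ has $\sum_{s<n}(X_j(s)-X_i(s))>2\sigma\sqrt{n\ln(n^2T)}$.

#### 4.1.1 Weighted Comparison

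To make arm $i$ the best arm, an adversary can raise it and also lower the early rewards of the arms above it. We call the curve along which they meet a *bridge* $g$.

- For $\mathcal A$ and $\mathcal M$, bridges are **steps**: $g=u$ on $[0,1)$ and $g=+\infty$ afterwards.
- For $\mathcal H$ and $\mathcal C$, bridges are **ramps**: $g(x)=u+vx$ with $v>0$.

In both cases we require $u\ge b_i$. The information rate against arm $i$ is

$$J_i=\min_g\left\{\int_0^1(g-b_i)^2\,dx+\sum_{j\ne i}\int_0^\infty(b_j-g)_+^2\,dx\right\}. \tag{3}$$

This is a convex problem in one or two variables. A minimizer defines the weights

$$w_{ii}=(b_i-g)\mathbf 1_{[0,1)},\qquad w_{ij}=(b_j-g)_+\quad(j\ne i).$$

**Proposition 1.** *Let $b\in\mathbb R^K$ have unique largest coordinate $b_1$, and let $i\ne1$. The minimum in (3) is attained with $u<b_1$, and $\Delta_i^2/2\le J_i<\Delta_i^2$. Moreover:*

*(a) $\sum_j\int w_{ij}^2=\sum_jb_j\int w_{ij}=J_i$.*

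*(b) $\sum_j\int w_{ij}\lambda_j\le0$ for all continuous curves with $\lambda_i\ge\lambda_j$ for every $j$. For ramps we also require $\lambda_i$ to be concave.*

*(c) Every $w_{ij}$ vanishes outside $[0,3K]$. For $j\notin\{1,i\}$, it also vanishes outside $[0,J_i/\Delta_j^2]$.*

*(d) Among such vectors $b$, the quantity $\sqrt{J_i}$ is $2$-Lipschitz in the maximum norm.*

The proof is in Appendix A.1. Part (c) means that a third arm $j$ helps to refute arm $i$ using only pulls that the Lai–Robbins bound already requires of $j$.

Compute $\hat J_i$ and $\hat w_{ij}$ from $\hat b$, with $\ell$ in the role of arm 1. Let $Y_j$ be the piecewise-linear interpolation of $s\mapsto X_j(p+s)$. In epoch $k$, with $n=n_{ik}:=2(1+\varepsilon)\sigma^2k\varepsilon L/\hat J_i$, the test against arm $i$ is

$$Z_{ik}:=\frac1{\sigma\sqrt{n\hat J_i}}\sum_j\int\hat w_{ij}(x/n)\,Y_j(x)\,dx\ \ge\ \sqrt{2k\varepsilon L}. \tag{4}$$

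#### 4.1.2 Increase Detection

A curve in $\mathcal A$ that is still increasing has been linear from the start. Its early rewards can therefore be recovered by extrapolating *backwards*.

Let $\bar Y_j[x,y]$ be the average of $Y_j$ over $[x,y]$. Put $z=\sqrt{2\ln(TL)}$ and $m_i=2(1+\varepsilon)\sigma^2L/\hat\Delta_i^2$. The two tests are

$$\bar Y_\ell[3h,4h]-\bar Y_\ell[2h,3h]\ge\sigma z\sqrt{2/h}, \tag{5}$$

$$\tfrac32\bar Y_\ell[0,h]-\tfrac12\bar Y_\ell[h,2h]-\bar Y_i[0,m_i]\ge\sigma z\sqrt{\frac5{2h}+\frac1{m_i}}\quad\text{for all }i\ne\ell. \tag{6}$$

**Proposition 2.** *Let $\mu\in\mathcal F_\Delta$, and condition on a pilot whose leader is not the best arm. Then Line 4 of epoch $k$ is reached with probability at most $T^{-k\varepsilon}$, and Line 5 commits with probability at most $2/T$.*

The proof is in Appendix A.2.

### 4.2 Regret Lower and Upper Bounds

**Theorem 1.** *Let $\mathcal F$ be any of the four classes, and let $\mu$ be in either regime of Section 3.3. For $i\ne1$, define*

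$$\kappa_i=2\sigma^2\max\left\{\frac1{\Delta_i^2},\ \frac{\theta}{J_i}\right\}.$$

*(a) Every gap-consistent policy satisfies $\liminf\mathbb E[N_i]/\ln T\ge\kappa_i$.*

*(b) CA-Race is gap-consistent and satisfies $\limsup\mathbb E[N_i]/\ln T\le(1+6\varepsilon)\kappa_i$.*

*(c) If $\nu=o(T)$, the same two bounds hold for $R_T/\ln T$, with $\sum_{i\ne1}(c_1-b_i)\kappa_i$ in place of $\kappa_i$.*

**Theorem 2.** *Fix $\Delta\in(0,1)$. On each of the four classes, CA-Race satisfies*

$$\sup_{\mu\in\mathcal F_\Delta}R_T\le(4+5\varepsilon+o(1))\,\frac{\sigma^2(K-1)\ln T}{\Delta^2}.$$

*On $\mathcal A$ and $\mathcal M$, every gap-consistent policy satisfies*

$$\sup_{\mu\in\mathcal F_\Delta}R_T\ge(4-o(1))\,\frac{\sigma^2(K-1)\ln T}{\Delta^2}.$$

**Remark.** The two terms in $\kappa_i$ come from two alternative instances. The first raises arm $i$ above arm 1 and must be rejected at level about $1/T$. The second follows the optimal bridge, so arm 1 starts low and quickly reaches its observed level. In $\mathcal A$ and $\mathcal H$ this uses up the only change point of arm 1, which must then stay flat. A true slope of order $1/\nu$ exposes this after about $\nu^{2/3}$ pulls, so the second alternative need only be rejected at level $T^{-\theta}$. The proofs are in Appendix B.

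The upper bounds use only that the noise is independent and $\sigma$-sub-Gaussian. For rewards in $[0,1]$ one may take $\sigma=1/2$, and the worst-case coefficient of $(K-1)\ln T/\Delta^2$ is then arbitrarily close to $1$.

## 5 Case Studies

We examine three questions. The calculations are in Appendix C.

- **RQ1.** Is pairwise comparison after equal training optimal?
- **RQ2.** How much is gained by detecting that the leader is still improving?
- **RQ3.** Can an optimistic index replace these comparisons?

**Answer to RQ1.** For two quickly converging arms in $\mathcal A$ or $\mathcal M$, it is optimal, since $J_2=\Delta_2^2/2$ gives the racing constant $4$.

In $\mathcal H$ and $\mathcal C$ it is not. There $J_2=2\Delta_2^2/\kappa_0$, where

$$\kappa_0=4-2(1-1/r)^2=3.6736\ldots$$

and $r=1.6776\ldots$ is the real root of $2r^3=3r^2+1$. The optimal test trains the leader $r$ times as long as the challenger.

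With more arms, the runners-up also help. For levels $(0.9,0.8,0.4)$ in $\mathcal A$ and fast convergence, we get $J_3=0.14$. Hence $\kappa_3=100\sigma^2/7$, compared with $16\sigma^2$ for a pairwise comparison.

**Answer to RQ2.** For two slowly converging arms in $\mathcal A$, the constant is $2$ for $\gamma\le3/4$. It equals $8\gamma/3$ for $3/4\le\gamma\le3/2$, and $4$ beyond. In $\mathcal H$, the first threshold is $3/\kappa_0=0.8166\ldots$ Thus the constant is not monotone in the convergence time. The gain depends on having a single change point, and it disappears in $\mathcal M$ and $\mathcal C$.

**Answer to RQ3.** Not at the usual confidence width.

**Proposition 3.** *Let $K=2$. Suppose a policy always pulls an arm of largest index, where the index $U(n)$ of an arm with $n$ pulls depends only on $T$ and on that arm's rewards. Suppose that for a constant $C>0$, with probability $1-o(1)$ uniformly over curves $\mu\in\mathcal H$:*

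*(i) $U(n)\ge\mu(n)$ for all $n\le T$;*

*(ii) $U(n)\le\mu(n)+C\sqrt{L/n}$ for all $1\le n\le T$ before the converging point.*

*Then, for every fixed $\Delta\le1/2$,*

$$\sup_{\mu\in\mathcal H_\Delta}R_T\ge T^{1-32C^2\Delta^2/\sigma^2-o(1)}.$$

TI-UCB with $\delta=1/T$ satisfies these hypotheses for Gaussian noise with $\sigma\le1$, provided its detector raises an alarm before convergence only with probability $o(1)$. In that setting, with $\Delta_{\min}$ read as in Section 3.2, TI-UCB does not satisfy a logarithmic bound uniformly in the convergence time.

## 6 Conclusion

For Gaussian time-increasing bandits with a dominant arm, we have identified the optimal worst-case coefficient of $\ln T$ on the curves of [17], among gap-consistent policies. We have also identified the optimal instance-dependent coefficients under fast and slow convergence for four classes of curves. The instance-dependent constant when $\nu$ is of order $\ln T$ remains open, as do the exact worst-case constants for $\mathcal H$ and $\mathcal C$.

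# Appendix

Appendix A analyzes the tests, Appendix B proves the theorems, and Appendix C supports the case studies.

## A Theoretical Analysis

### A.1 Proof for Weighted Comparison

**Proof of Proposition 1.** Write $Q$ for the objective in (3), $w_j=w_{ij}$, and $W=\sum_jw_j$. For every $y$ we have $(y-b_i)^2+(b_1-y)_+^2\ge\Delta_i^2/2$. Hence $Q\ge\Delta_i^2/2$.

*Steps.* The function $Q(u)$ is strictly convex. Its derivative is negative at $b_i$ and positive at $b_1$, and $Q(b_1)=\Delta_i^2$. So the minimizer lies in $(b_i,b_1)$ and $J_i<\Delta_i^2$. The first-order condition is $W\equiv0$.

*Ramps.* Here

$$Q(u,v)=(u-b_i)^2+(u-b_i)v+\frac{v^2}3+\frac1{3v}\sum_{j\ne i}(b_j-u)_+^3.$$

For small $v$, we have $Q(b_1-v,v)\le\Delta_i^2-v\Delta_i+Kv^2/3=:q<\Delta_i^2$. On the set $\{Q\le q\}$,

$$b_i\le u\le b_i+\sqrt q<b_1,\qquad \frac{(\Delta_i-\sqrt q)^3}{3q}\le v\le\sqrt{3q}.$$

This set is compact, so a minimizer exists.

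Suppose the minimizer has $u=b_i$, and put $S_k=\sum_j(b_j-b_i)_+^k$. The condition $\partial_vQ=0$ gives $v^3=S_3/2$, so $v^2<S_3^{2/3}\le S_2$. Then $\partial_uQ=v-S_2/v<0$, a contradiction. The minimizer is therefore interior, and its first-order conditions are

$$\int W(x)\,dx=\int xW(x)\,dx=0. \tag{7}$$

*(a)* The identity $\sum_j\int w_j^2=J_i$ holds by definition. Wherever $w_j\ne0$ we have $b_j-w_j=g$. Hence $\sum_j\int w_j(b_j-w_j)$ equals $u\int W$ for steps and $\int(u+vx)W$ for ramps. Both are zero.

*(b)* Since $w_j\ge0$ for $j\ne i$, we have $\sum_j\int w_j\lambda_j\le\int W\lambda_i$. For steps this is zero.

For ramps, $W$ is strictly decreasing on $[0,1)$, is nonnegative on $[1,\infty)$, and has integral zero. So there is $x_0\in[0,1)$ with $W\le0$ on $[x_0,1)$ and $W\ge0$ elsewhere. Let $P$ be the affine function that agrees with $\lambda_i$ at $x_0$ and $1$. By concavity, $\lambda_i-P$ is nonnegative on $[x_0,1]$ and nonpositive elsewhere. By (7),

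$$\int W\lambda_i=\int W(\lambda_i-P)\le0.$$

*(c)* For $j\ne i$, the weight $w_j$ is positive exactly on an interval $[0,r_j)$, and $r_j\le r_1$. On this interval $g<b_j$, so $w_1\ge\Delta_j$. Hence $J_i\ge r_j\Delta_j^2$.

For steps, $r_1=1$. For ramps, (7) gives

$$\frac v6\sum_{j\ne i}r_j^3=\int x|w_i|\le\int|w_i|=\frac v2\sum_{j\ne i}r_j^2,$$

so $r_1^3\le3Kr_1^2$.

*(d)* Let $\|b-b'\|_\infty=e$, and let $g$ be optimal for $b'$. Then $g+e$ is feasible for $b$. The terms with $j\ne i$ do not increase, and the square root of the first term increases by at most $2e$. Thus $\sqrt{J_i(b)}\le\sqrt{J_i(b')}+2e$. ∎

### A.2 Proof for Verification and Increase Detection

**Lemma 1.** *For deterministic, compactly supported $\phi_j\in L^2$, the statistic $\sum_j\int\phi_jY_j$ is sub-Gaussian about its mean with variance proxy $\sigma^2\sum_j\int\phi_j^2$. If $\phi_j$ vanishes outside $[0,y]$, the statistic uses only the first $p+y+2$ rewards of arm $j$.*

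*Proof.* Write $Y_j=\sum_sX_j(p+s)H_s$, where the hat functions $H_s\ge0$ satisfy $\int H_s\le1$ and $\sum_sH_s=1$. By Cauchy–Schwarz,

$$\sum_s\Big(\int\phi_jH_s\Big)^2\le\sum_s\int\phi_j^2H_s=\int\phi_j^2.$$

Only indices $s\le\lceil y\rceil$ contribute. ∎

The $Y_j$ are independent of the pilot, so Lemma 1 applies conditionally on it.

**Proof of Proposition 2.** Shifting, rescaling and interpolating preserve dominance and concavity. Apply Proposition 1(b) to $\hat b$, with the true best arm in the role of $i$. It shows that $Z_{1k}$ has mean at most zero. By Proposition 1(a) and Lemma 1, its variance proxy is $1$. So it passes (4) with probability at most $e^{-k\varepsilon L}=T^{-k\varepsilon}$.

Now let $\mathcal F\in\{\mathcal A,\mathcal H\}$ and fix $h$. There are two cases.

- If the converging point of $\mu_\ell$ is at most $p+2h$, the statistic in (5) has mean zero.
- Otherwise, $\mu_\ell$ is affine on $[p,p+2h]$. The statistic in (6) with $i=1$ then has mean at most $\mu_\ell(p)-\mu_1(p)\le0$.

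By Lemma 1, both tests pass with probability at most $e^{-z^2/2}=1/(TL)$. The tests do not depend on the epoch, and there are at most $2L$ values of $h$. ∎

## B Proof for Regret Bounds

### B.1 Lower Bounds

**Lemma 2.** *Let $\mu$ and $\lambda$ be instances, let $t\le T$ and $n$ be integers, and put $E=\{N_i(t)\le n\}$ and*

$$D=\frac1{2\sigma^2}\Big[\sum_{s<n}(\mu_i(s)-\lambda_i(s))^2+\sum_{j\ne i}\sum_{s<t}(\mu_j(s)-\lambda_j(s))^2\Big].$$

*If $D=O(L)$, then*

$$\mathbb P_\mu(E)\le e^{D+L^{3/4}}\,\mathbb P_\lambda(E)+o(1). \tag{8}$$

*Suppose also that the policy is gap-consistent, that $\lambda\in\mathcal F_\eta$ has best arm $i$ for a fixed $\eta>0$, that $n=O(L)$, and that $\limsup(D-\ln t)/L<0$. Then $\mathbb P_\mu(E)\to0$.*

*Proof.* The event $E$ is determined by the policy's randomness and the rewards indexed in $D$. Under $\mu$, the log-likelihood ratio of these rewards has mean $D$ and variance $2D$. By Chebyshev's inequality, it exceeds $D+L^{3/4}$ with probability $o(1)$. This gives (8).

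For the second claim, the last hypothesis implies $t\ge2n$ for large $T$. By (1), the regret under $\lambda$ is then at least $\eta t/2$ on $E$. So $\mathbb P_\lambda(E)\le T^{o(1)}/t$, and (8) finishes the proof. ∎

**Proof of Theorem 1(a).** We prove the stronger statement

$$\mathbb P_\mu\big(N_i(\lfloor T/2\rfloor)\le xL\big)\to0\qquad\text{for every }0<x<\kappa_i. \tag{9}$$

Put $n=\lfloor xL\rfloor$, and let $0<\eta<1-c_1$ be small.

*Case 1: $x<2\sigma^2/\Delta_i^2$.* Take $t=\lfloor T/2\rfloor$ and $\lambda_i=\mu_1+\eta$, and leave the other curves unchanged. Then $\lambda\in\mathcal F_\eta$ has best arm $i$. By (2), $D/L\to x(\Delta_i+\eta)^2/(2\sigma^2)$, which is below $1$ for small $\eta$. Lemma 2 gives (9).

*Case 2: $x<2\sigma^2\theta/J_i$.* In the slow regime of $\mathcal A$ or $\mathcal H$, take $t=\lfloor\min\{T/2,\nu^{2/3}\}\rfloor$. Otherwise take $t=\lfloor T/2\rfloor$. In all cases $\ln t/L\to\theta$.

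Put $\bar\mu_j=\mu_j$ for $\mathcal M$ and $\mathcal C$, and $\bar\mu_j\equiv b_j$ for $\mathcal A$ and $\mathcal H$. Then

$$\sum_{s<t}(\mu_j(s)-\bar\mu_j(s))^2=o(L). \tag{10}$$

Indeed, for $\mathcal A$ and $\mathcal H$ the sum is $O(\nu+1)$ in the fast regime. In the slow regime $t/\nu\to0$, so the sum is $O(t^3/\nu^2)=O(1)$.

Let $g$ be an optimal bridge, and define

$$G(s)=\min\{g(s/(xL)),\,1-\eta\},\qquad\lambda_i=G+\eta,\qquad\lambda_j=\min\{\bar\mu_j,G\}\quad(j\ne i).$$

These curves lie in $\mathcal F$. The classes $\mathcal M$ and $\mathcal C$ are closed under minima, a capped step lies in $\mathcal A$, and a capped ramp lies in $\mathcal H$. Thus $\lambda\in\mathcal F_\eta$ has best arm $i$.

There is a constant $C'$ such that $G(s)=1-\eta$ for $s\ge C'L$. For these $s$ and $j\ne i$ we have $\lambda_j(s)=\bar\mu_j(s)$, so by (10) they contribute $o(L)$ to $D$. By (2), the remaining terms are asymptotically Riemann sums. Therefore

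$$\limsup\frac{2\sigma^2D}L\le x\Big[\int_0^1(g+\eta-b_i)^2+\sum_{j\ne i}\int_0^\infty(b_j-g)_+^2\Big]\le x\big(\sqrt{J_i}+\eta\big)^2.$$

For small $\eta$ this is below $2\sigma^2\theta$, and Lemma 2 gives (9). ∎

**Proof of the lower bound in Theorem 2.** Consider the constant instance with levels $(\Delta,0,\dots,0)$. It has $J_i=\Delta^2/2$ and $\kappa_i=4\sigma^2/\Delta^2$.

Modify it so that $\mu_1$ jumps to $1$ at $\lfloor T/2\rfloor$. The new instance lies in $\mathcal A_\Delta$. The law of the first $\lfloor T/2\rfloor$ rounds is unchanged, so (9) still holds for every $i\ne1$. On the new instance, $\mathrm{Reg}\ge\min\{\sum_{i\ne1}N_i,\,T/2\}$. Taking expectations proves the claim. ∎

### B.2 Upper Bounds

Until the proof of Theorem 1(b), all estimates are uniform over $\mathcal F_\Delta$. Implicit constants may depend on $K,\sigma,\Delta,\varepsilon$. We regard all rewards as drawn in advance.

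**The race.** Let $B$ be the event that, for some $n$ and $j$, the sum $\sum_{s<n}(X_j(s)-X_1(s))$ exceeds the threshold in Line 6. Then $\mathbb P(B)\le\sum_nK/(n^2T)\le2K/T$.

Let $\zeta_i$ be the first $n$ at which $\sum_{s<n}(X_1(s)-X_i(s))$ exceeds the threshold. Outside $B$, the race reads at most $\zeta_i$ rewards of arm $i$.

Put $n_0=\lceil4(1+\varepsilon)\sigma^2L/\Delta^2\rceil$. There is $\beta=\beta(\varepsilon)>0$ such that, for large $T$ and all $n\ge n_0$, the threshold is at most $(1-\beta)n\Delta$. For these $n$,

$$\mathbb P(\zeta_i>n)\le e^{-n\beta^2\Delta^2/(4\sigma^2)}.$$

Hence $\mathbb E(\zeta_i-n_0)_+=o(1)$.

**The pilot.** Let $V$ be the event that every pilot mean is within $L^{-1/4}$ of its expectation. Then $\mathbb P(V^c)\le2Ke^{-\varepsilon\sqrt L/2}$. For large $T$, on $V$ we have $\ell=1$ and $\hat\Delta_i\ge\Delta-2L^{-1/4}>1/L$ for all $i\ne1$.

**The tests.** By Proposition 1(c), the test against an arm $j$ uses a third arm $i\ne\ell$ only on $[0,n_{jk}\hat J_j/\hat\Delta_i^2]\subseteq[0,m_i]$. So through epoch $k$, the pilot and the tests read at most

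$$q_i(k)=p+2+\max\{m_i,n_{ik}\}$$

rewards of each arm $i\ne\ell$. The tests are run only when all $\hat\Delta_i\ge1/L$, so they always require $O(L^3)$ pulls in total.

**Combining the terms.** Let $\hat k$ be the last epoch entered, and let $F$ be the event that the race is called. Fix $i\ne1$.

- On $V\setminus B$, we have $N_i\le\max\{q_i(\hat k),\zeta_i\mathbf 1_F\}$.
- On $V^c\setminus B$, we have $N_i\le O(L^3)+\zeta_i$, plus the pulls of a wrong leader in Line 4 or after a commitment. By Proposition 2, those pulls have expectation at most $2/\varepsilon+2$.
- The event $B$ contributes at most $2K$ to $\mathbb E[N_i]$.

Using $\zeta_i\le n_0+(\zeta_i-n_0)_+$, we obtain

$$\mathbb E[N_i]\le\mathbb E\big[\mathbf 1_V\max\{q_i(\hat k),\,n_0\mathbf 1_F\}\big]+O(1). \tag{11}$$

**Proof of the upper bound in Theorem 2.** We have $\hat J_i\ge\hat\Delta_i^2/2$ and $\Delta\le1$. So on $V$, the maximum in (11) is at most $(4+5\varepsilon+o(1))\sigma^2L/\Delta^2$. Sum over $i\ne1$ and use (1). In particular, CA-Race is gap-consistent. ∎

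**Proof of Theorem 1(b).** Condition on a pilot in $V$. By (2) and Proposition 1(d), we have $\hat b\to b$ and $\hat J_i\to J_i$, uniformly over such pilots. The maximum in (11) is $O(L)$, so events of probability $o(1)$ contribute $o(L)$.

First we show that the race is rarely called. The weights in $Z_{ik}$ are supported on an interval of length $O(L)$. On this interval, $\mathbb EY_j-\hat b_j\to0$ uniformly by (2). Proposition 1(a) and Cauchy–Schwarz give

$$\mathbb EZ_{ik}=\frac{\sqrt{n_{ik}\hat J_i}}\sigma+o(\sqrt L)=\sqrt{2(1+\varepsilon)k\varepsilon L}+o(\sqrt L).$$

There are at most $K/\varepsilon$ such statistics, each with variance proxy $1$. So all tests (4) pass with probability $1-o(1)$.

Next we show that $\hat k\varepsilon\le\theta+\varepsilon$ with probability $1-o(1)$. This is trivial if $\theta=1$. Otherwise we are in the slow regime of $\mathcal A$ or $\mathcal H$, with $\theta=2\gamma/3$.

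Let $f_1$ have slope $a>0$ and converging point $\tau>0$. Let $h$ be the largest power of two not exceeding $\min\{\tau\nu/5,\ \nu^{2/3}L\}$. Then

$$h/L\to\infty,\qquad \frac{h^3}{\nu^2L}\to\infty,\qquad p+4h\le T^{\theta+o(1)},$$

and $p+4h<\tau\nu$ for large $T$. We check both tests at this $h$.

- The statistic in (5) has mean $ah/\nu$. This is of larger order than both its threshold and its standard deviation.
- The statistic in (6) converges in probability to $\Delta_i$. Its threshold converges to $\Delta_i/\sqrt{1+\varepsilon}$.

So both tests pass with probability $1-o(1)$. This $h$ is available in the first epoch with $k\varepsilon>\theta$, and no later epoch is then entered.

Inequality (11) now gives

$$\limsup\frac{\mathbb E[N_i]}L\le\varepsilon\sigma^2+2(1+\varepsilon)\sigma^2\max\Big\{\frac1{\Delta_i^2},\frac{\theta+\varepsilon}{J_i}\Big\}.$$

Since $1/J_i\le2/\Delta_i^2$ and $\kappa_i\ge2\sigma^2/\Delta_i^2\ge2\sigma^2$, the right side is at most

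$$\big[\varepsilon/2+(1+\varepsilon)(1+2\varepsilon)\big]\kappa_i\le(1+6\varepsilon)\kappa_i.\qquad∎$$

### B.3 From Pulls to Regret

**Proof of Theorem 1(c).** For every $y>0$,

$$\mathrm{Reg}\le\sum_{i\ne1}\sum_{s<N_i}(c_1-\mu_i(s))\le\sum_{i\ne1}\big[(c_1-\mu_i(yL))N_i+yL+1\big].$$

Apply (2) and part (b), and then let $y\to0$. This gives the upper bound.

For the lower bound, gap-consistency and (1) imply that $N_1\ge T/2$ with probability $1-o(1)$. On this event,

$$\mathrm{Reg}\ge\sum_{i\ne1}\sum_{s<N_i}\big(\mu_1(T/2)-\mu_i(s)\big),$$

and every term is nonnegative. Since $\nu=o(T)$, we have $\mu_1(T/2)\to c_1$. So for fixed $x<\kappa_i$, each term with $s\le xL$ is at least $c_1-b_i-o(1)$. Now apply (9) and $\mathrm{Reg}\ge0$. ∎

## C Proof for Case Studies

### C.1 The Two-Arm Constant

By translation and scaling, take $b_2=0$ and $b_1=1$. Let the optimal ramp reach $1$ at $x=r$, so that $u+vr=1$. Conditions (7) read

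$$u+\frac v2=\frac{vr^2}2,\qquad\frac u2+\frac v3=\frac{vr^3}6.$$

Eliminating $u$ gives $2r^3=3r^2+1$, which has one real root. We also get $v=2/(r^2+2r-1)$. By Proposition 1(a), $J_2=vr^2/2$. Hence

$$\frac2{J_2}=2+\frac4r-\frac2{r^2}=\kappa_0.$$

### C.2 Optimistic Indices

**Proof of Proposition 3.** Let $m=\lceil16C^2L\rceil$, and first give both arms the curve $\mu(s)=\min\{s/(8m),1/2\}$. With probability $1-o(1)$, both arms satisfy $U(m)\le3/8$, and $U(n)\ge1/2$ for all $4m\le n\le T$.

On this event, some arm has at most $4m$ pulls. Suppose not, and consider the last round in which an arm with index below $1/2$ is pulled. Such a round exists because $U(m)<1/2$. In that round the other arm also has index below $1/2$, so it has fewer than $4m$ pulls. It is therefore pulled again, and its next pull is made at the same index. This contradicts the choice of the round.

So some arm $i$ satisfies $\mathbb P(N_i\le4m)\ge1/2-o(1)$. Raise its curve by $\Delta$ to obtain $\lambda\in\mathcal H_\Delta$. Inequality (8), with $D=2m\Delta^2/\sigma^2$, gives

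$$\mathbb P_\lambda(N_i\le4m)\ge T^{-32C^2\Delta^2/\sigma^2-o(1)}.$$

By (1), the regret on this event is at least $\Delta(T-4m)$. ∎

**Application to TI-UCB.** Its index is the least-squares prediction from the $n'$ rewards since the last restart, plus the bonus $16\sqrt{2L/n'}$. For $n'\ge2$, the prediction has variance

$$\frac{\sigma^2}{n'}\Big(1+3\,\frac{n'+1}{n'-1}\Big)\le\frac{10}{n'}.$$

A union bound over the at most $T^2$ windows shows that, with probability $1-o(1)$, the noise in every prediction is smaller in absolute value than the bonus.

On a concave curve, the mean prediction is at least the next mean reward. To see this, consider the residual of the noiseless fit, which is concave. If it were positive at the next point, it would change sign at most once on the window. Orthogonality to affine functions would force it to vanish on the window, which contradicts concavity. This proves (i); for $n'\le1$ the bonus alone suffices.

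Before the converging point, if there has been no false alarm, we have $n'=n$ and the least-squares prediction is unbiased. So (ii) holds with $C=32\sqrt2$.
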